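# HOW FAR NON-IDENTIFIABLE COVARIANCE PRIORS CAN PREDICT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many units each supply $N$ Gaussian samples in dimension $d$, with a covariance drawn from a common prior. When $N<d$, different priors produce exactly the same observations. How many samples from one unit does it take to tell two such priors apart? We bound this *prediction horizon* for priors whose eigenvalues lie in a fixed interval $[1,\kappa]$. For rotationally invariant priors, agreement on $N$ samples forces agreement on $n$ samples to within $d\exp(-c(N^2/n)^{1/3}/\log d)$ in total variation. An example built from the two components of the orthogonal group shows that the horizon is $N^2$, up to logarithmic factors, whenever $\sqrt d\le N<d$. Without invariance it is only of order $N$, provided $N\le(1-\delta)d$ for a fixed $\delta>0$. For invariant priors with $N\ge\sqrt d$, the exact observation law therefore fixes the posterior mean, and the log-score on $N$ held-out samples, to within any inverse power of $d$. It does so even when it is compatible with mutually singular posteriors.

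## 1 INTRODUCTION

A population of short records can be used to learn how covariance varies from one unit to another. Anonymous (2027) does this by expectation–maximization (EM) over priors. That paper proves that the prior is identifiable exactly when the record length $N$ is at least the dimension $d$. Its counterexamples below the threshold are rotationally invariant (RI), so invariance does not lower the threshold.

A learned prior is judged by what it predicts, and the same paper scores it on further samples from the same unit. Non-identifiability does not say whether this score is affected. *If two priors give the same law to $N$ samples, how different can the laws they give to $n>N$ samples be?*

We show that the answer separates the two classes that the threshold treats alike. All results concern Gaussian samples, exact observation laws, and eigenvalues in a fixed interval.

**Contributions.**

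- Two RI priors that agree on $N$ samples cannot be distinguished with fewer than order $N^2/\log^6d$ samples (Section 3.1, Theorem 1).
- For every $N<d$ there are two such priors that order $N^2\log^2d+d$ samples distinguish. Their posteriors are mutually singular at every observation (Section 3.2, Theorem 2).
- Without invariance, order $N$ samples can suffice, provided $N/d$ stays bounded below one (Section 3.3, Theorem 3).
- Ideal EM for RI priors has guarantees below the threshold, for both the posterior mean and the held-out log-score (Section 4, Corollary 4).

**Related work.** Three lines of work are close to ours.

*Identifiability from grouped samples.* Vandermeulen & Scott (2015) find the group size that identifies a finite nonparametric mixture. For covariance priors, Anonymous (2027, Appendix B) gives smooth counterexamples of the form $p_0\pm\varepsilon f$, and a singular pair for $d=2$. Our Theorem 2 extends that pair to every dimension. We know of no earlier bound on the effect of such pairs on prediction.

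*Extrapolating the group size.* A mixture of coins, each tossed $N$ times, is determined to Wasserstein distance $O(1/N)$ (Tian et al., 2017). Bogdanov et al. (2019) show that symmetric laws on sufficiently long bit strings that agree on $N$ bits nearly agree on almost $N^2$ bits. This is the closest analogue of Theorem 1, and our quadratic scale has the same source in polynomial approximation. Those problems have one latent coordinate. Here there are $d>N$ latent eigenvalues with an arbitrary joint law.

*Inference for spectra.* Kong & Valiant (2017) estimate a single spectrum in Wasserstein distance from fewer than $d$ samples. Yekutieli et al. (2026) study Bayes rules under RI priors. Closeness of spectra at scale $1/N$ would not give Theorem 1, since $I_d$ and $(1+1/N)I_d$ can be distinguished once $nd\gg N^2$.

## 2 PROBLEM SETUP

Fix $\kappa>1$ and let $\mathcal K=\{C: I_d\preceq C\preceq\kappa I_d\}$. For a prior $\pi$ on $\mathcal K$, let

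$$C\sim\pi,\qquad x_1,x_2,\ldots\mid C\overset{\rm iid}{\sim}\mathcal N(0,C).$$

Write $K_n\pi$ for the law of the empirical covariance $n^{-1}\sum_{i\le n}x_ix_i^{\rm T}$. This statistic is sufficient, so divergences between two such laws equal those between the laws of the raw samples. A prior is RI if $C=U\Lambda U^{\rm T}$ in law, with $U$ Haar orthogonal and independent of the diagonal matrix $\Lambda$.

The ambiguity left by an infinite ensemble of $N$-sample records is

$$\Delta_n=\sup\{\mathrm{TV}(K_n\pi,K_n\pi'):\ \pi,\pi'\text{ priors on }\mathcal K,\ K_N\pi=K_N\pi'\},\tag{1}$$

where $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The *prediction horizon* $n_\star$ is the least $n$ with $\Delta_n\ge1/2$. Restricting both priors to be RI defines $\Delta_n^{\rm RI}$ and $n_\star^{\rm RI}$.

**Notation.** Throughout, $1\le N<d$ and $p=d(d+1)/2$. The matrix $C_e$ is the empirical covariance of the first $N$ samples. An unmarked matrix norm is the operator norm.

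## 3 THE PREDICTION HORIZON

### 3.1 Rotationally invariant priors

**Theorem 1 (Lower bound on the horizon).** *There is $c_1=c_1(\kappa)>0$ such that, for all $N<d$ and $n\ge N$,*

$$\Delta_n^{\rm RI}\le\varepsilon_n:=d\exp\left(-\frac{c_1(N^2/n)^{1/3}}{\log d}\right).\tag{2}$$

The observation law determines $\mathbb E\prod_jR(\lambda_j)^{-1/2}$, where the $\lambda_j$ are the eigenvalues of $C$ and $R$ is any polynomial of degree at most $N$ with no zero in $[1,\kappa]$ (Appendix A). The law of $n$ samples is governed by expectations $\mathbb E\prod_jG(\lambda_j)$, with $G$ varying on the scale $n^{-1/2}$. This suggests taking $R\approx G^{-2}$.

Two obstacles arise. The function $G$ can vanish. Also, exponentially many $G$ are needed, so their errors cannot simply be added. Appendix B moves each $G$ away from zero, undoes that change by extrapolation, and arranges every error to involve only a short part of the spectrum.

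### 3.2 A matching example

**Theorem 2 (Orientation-sign priors).** *For every $N<d$ there are mutually singular RI priors $\pi_+,\pi_-$ on $\mathcal K$ such that $K_N\pi_+=K_N\pi_-$ and, for all $n$,*

$$\mathrm{TV}(K_n\pi_+,K_n\pi_-)\ge1-c_2\,\frac{N\log n+\sqrt d}{\sqrt n},\qquad c_2=c_2(\kappa).\tag{3}$$

The priors encode the determinant of a Haar orthogonal matrix of size $N+1$. This sign is invisible to $N$ samples, but it fixes the parity of the number of eigenvalues above a threshold (Appendix C). Each posterior is absolutely continuous with respect to its prior, so the two posteriors are mutually singular at every observation.

Theorems 1 and 2 give, with constants depending only on $\kappa$,

$$\boxed{\frac{N^2}{\log^6d}\ \lesssim\ n_\star^{\rm RI}\ \lesssim\ N^2\log^2d+d.}\tag{4}$$

The exponent two is therefore exact throughout $\sqrt d\le N<d$.

### 3.3 Priors without invariance

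**Theorem 3 (Linear horizon).** *For each $\delta\in(0,1)$ there is $c_3=c_3(\kappa,\delta)$ such that*

$$\Delta_n\ge1-e^{-N}\qquad\text{whenever } N\le(1-\delta)d\text{ and }n\ge c_3N.$$

*In particular, $N<n_\star\le c_3N$ when $N\le(1-\delta)d$.*

We give random signs to a packing of the operator-norm ball and remove the Fourier content at matrices of rank at most $N$. The correction is small in total variation, so the resulting priors concentrate on sets a constant operator-norm distance apart (Appendix D).

## 4 CONSEQUENCES FOR EM

Let $\pi_\star$ be the true prior. For a candidate $\pi$, put

$$\mathcal M(\pi)=\mathbb E_{\pi_\star}\big\|\mathbb E_\pi[C\mid C_e]-\mathbb E_{\pi_\star}[C\mid C_e]\big\|_F,$$

$$\mathcal S_n(\pi)=\mathrm{KL}(K_n\pi_\star\|K_n\pi)-\mathrm{KL}(K_N\pi_\star\|K_N\pi).$$

The first is the error in the posterior mean. By the chain rule, the second is the expected log-score shortfall from the oracle on $n-N$ held-out samples. The ideal EM iteration replaces $\pi_k$ by its posterior averaged over $C_e\sim K_N\pi_\star$.

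**Corollary 4 (Prediction below the threshold).** *Let $\pi_\star,\pi$ be RI priors on $\mathcal K$ with $K_N\pi=K_N\pi_\star$. For $n\ge N$ and some $c_4=c_4(\kappa)$,*

$$\mathcal M(\pi)\le c_4d\sqrt{\varepsilon_{N+1}},\qquad \mathcal S_n(\pi)\le c_4nd\sqrt{\varepsilon_n}.$$

*The same bounds hold for $\limsup_k\mathcal M(\pi_k)$ and $\limsup_k\mathcal S_n(\pi_k)$ along ideal EM, started from an RI prior $\pi_0$ on $\mathcal K$ with $\mathrm{KL}(\pi_\star\|\pi_0)<\infty$.*

If $n=2N$ and $N\ge d^\beta$ for a fixed $\beta>0$, both bounds decay faster than every power of $d$. The proof is in Appendix E.

## 5 DISCUSSION AND LIMITATIONS

Rotational invariance leaves the identifiability threshold at $N=d$. For bounded spectra and $\sqrt d\le N\le(1-\delta)d$, it nevertheless changes the prediction horizon from linear to nearly quadratic. In this range, a held-out record of length $N$ carries almost no information for choosing between RI priors that fit exactly, even if their posteriors are mutually singular.

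Four limitations remain:

- We assume exact equality of observation laws and do not bound the number of units needed.
- The bounds in (4) differ by logarithms, and by more when $d\gg N^2$.
- For general priors with $d-N=o(d)$, we do not determine the horizon.
- The constants are not optimized, so (2) is informative only in large dimension.

## A WHAT THE OBSERVATION LAW DETERMINES

**Lemma 5.** *Let $\pi,\pi'$ be priors on $\mathcal K$ with $K_N\pi=K_N\pi'$, and let $\sigma$ be the difference of their spectral laws. Let $R$ be a complex polynomial of degree at most $N$ with no zero in $[1,\kappa]$. For every continuous branch of $R^{-1/2}$ on that interval,*

$$\int\prod_{j=1}^dR(\lambda_j)^{-1/2}\,\sigma(d\lambda)=0.$$

*Proof.* For $z<0$ we have $\mathbb E[e^{|x_1|^2/(2z)}\mid C]=\prod_j(1-\lambda_j/z)^{-1/2}$. The first $N$ samples have the same law under both priors. Hence, for $z_1,\ldots,z_N<0$,

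$$\int\prod_{r=1}^N\prod_{j=1}^d\left(\frac{z_r-\lambda_j}{z_r-1}\right)^{-1/2}\sigma(d\lambda)=0.$$

Each ratio avoids $(-\infty,0]$ when $z_r$ lies in the Riemann sphere minus $[1,\kappa]$. With principal branches, the integral is holomorphic in each variable on this connected domain, so it vanishes there. Take the $z_r$ to be the roots of $R$, padded with $\infty$. The product over $r$ is then a constant multiple of the chosen branch. □

## B PROOF OF THEOREM 1

Put $L=c_1(N^2/n)^{1/3}/\log d$. We may assume $L\ge\log d$, since (2) is trivial otherwise. We will prove the bound $e^{-L}$.

All other constants, including implied ones, depend only on $\kappa$, and $c_1$ is chosen last. Since $n\ge N\ge N^2/n\ge(\log^2d/c_1)^3$, taking $c_1$ small makes $n$ and $N/\sqrt n$ larger than any prescribed constant. It also gives $L\le n$.

### B.1 Reduction to counts

Under an RI prior, the $d\times n$ sample matrix has the law of $U\operatorname{diag}(\sqrt{V_j})\Theta$. Here the $V_j\sim\lambda_j\chi^2_n$ are conditionally independent, $U$ is an independent Haar matrix, and the rows of $\Theta$ are independent uniform unit vectors. Any permutation of the $V_j$ is absorbed by $U$ and $\Theta$. Thus $K_n\pi$ is obtained from the law of the multiset $\{V_j\}$ by a kernel that does not depend on $\pi$.

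We first replace each $V_j$ by a discrete symbol. Let $\gamma_\lambda$ be the law of $\lambda\chi_n^2$.

**Lemma 6.** *For each $\lambda_0\in[1,\kappa]$ there are $O(L)$ probability measures $\gamma^y$ and functions $w_y$ such that:*

1. *The $w_y$ are holomorphic on a disc $|\lambda-\lambda_0|\le c/\sqrt n$, where $\sum_y|w_y|=O(1)$.*
2. *For real $\lambda$ in the disc, $(w_y(\lambda))_y$ is a probability vector and $\mathrm{TV}(\gamma_\lambda,\sum_yw_y(\lambda)\gamma^y)\le e^{-6L}$.*

*Proof.* Set $Y=(V/\lambda_0-n)/\sqrt n$ and $\theta=\frac{\sqrt n}{2}(1-\lambda_0/\lambda)$. Then $\gamma_\lambda\propto e^{\theta Y}\gamma_{\lambda_0}$. Let $\phi$ be the standard normal density and let $h=L^{-1/2}$. Consider the measure

$$h\,\phi(y-Y-\theta)\,\gamma_\lambda(dV),\qquad y\in h\mathbb Z.$$

By Poisson summation, its $V$-marginal has density within $3e^{-2\pi^2L}$ of one relative to $\gamma_\lambda$. Given $y$, the law of $V$ is $\gamma^y\propto\phi(y-Y)\gamma_{\lambda_0}$, which does not involve $\lambda$. The mass at $y$ is proportional to $z_ye^{\theta y}$, where $z_y=h\int\phi(y-Y)\,d\gamma_{\lambda_0}$.

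Since $L\le n$, Gaussian and chi-square tail bounds allow truncation to $|y|\le O(\sqrt L)$ with a loss of mass at most $e^{-9L}$. On the remaining $O(L)$ points define

$$w_y=\frac{z_ye^{\theta y}}{\sum_{y'}z_{y'}e^{\theta y'}}.$$

This gives property 2. Also $\sum_yz_y\ge1/2$ and $\sum_yz_ye^{2|y|}=O(1)$. The denominator therefore has modulus at least $1/4$ for complex $\theta$ in a small fixed disc, which gives property 1. □

Take an equally spaced grid on $[1,\kappa]$ with step at most $c/(2\sqrt n)$. Its points, called *sites*, are indexed by $i=0,\ldots,J$, where $J=O(\sqrt n)$. We may assume $J+1\le d\le e^L$. The *window* $I_i$ consists of the points of $[1,\kappa]$ less than one step from site $i$. Each point lies in at most two windows, and these are adjacent.

Call a function *regular* if

$$|f^{(m)}|\le c'(c'\sqrt n)^m\,m!^{3/2}\qquad\text{for all }m\ge0,\tag{5}$$

with $c'$ depending only on $\kappa$. After rescaling, this is the Gevrey class of order $3/2$. The class contains compactly supported partitions of unity (Hörmander, 1983, Chapter 1). It is closed under products and under reciprocals of functions bounded away from zero, with controlled constants (Rudin, 1962). Choose a nonnegative regular partition of unity $(\chi_i)$ subordinate to the windows.

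Apply Lemma 6 at every site, obtaining weights $w_{iy}$ with at most $s=O(L)$ symbols per site. Let each eigenvalue $\lambda_j$ independently draw the symbol $(i,y)$ with probability $\chi_i(\lambda_j)w_{iy}(\lambda_j)$. Write $Q_\pi$ for the law of the vector of symbol counts. Then

$$\mathrm{TV}(K_n\pi,K_n\pi')\le\mathrm{TV}(Q_\pi,Q_{\pi'})+2de^{-6L}.\tag{6}$$

Let each $\alpha_{iy}$ range over the $(d+1)$th roots of unity, and write $\alpha_i=(\alpha_{iy})_y$. Given the spectrum, the generating function of the counts is

$$H_\lambda(\alpha)=\prod_{j=1}^dG_\alpha(\lambda_j),\qquad G_\alpha=\sum_{i,y}\chi_iw_{iy}\alpha_{iy}.$$

The function $G_\alpha$ is regular and $|G_\alpha|\le1$.

For a function of $\alpha$, let $\|\cdot\|_W$ be the sum of the absolute values of its Fourier coefficients. We use three properties of this norm:

- It is submultiplicative.
- For each $x\in[1,\kappa]$, the function $\alpha\mapsto G_\alpha(x)$ has norm one.
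- A function $f$ involving only $r$ sites has $\|f\|_W\le A^r\sup|f|$, where $A=(d+1)^s$.

All counts lie in $\{0,\ldots,d\}$. With $\sigma$ as in Lemma 5, it follows that

$$2\,\mathrm{TV}(Q_\pi,Q_{\pi'})=\Big\|\int H_\lambda\,\sigma(d\lambda)\Big\|_W.\tag{7}$$

### B.2 Moving away from zero

For $a\in\mathbb C^{J+1}$ define

$$G_{\alpha,a}=G_\alpha+(1-|G_\alpha|^2)\sum_ia_i\chi_i.$$

If every $|a_i|\le1/2$, this function is regular and $|G_{\alpha,a}|\le1$.

**Lemma 7.** *There are $\eta=\eta(\kappa)\in(0,1/8]$ and numbers $a_i^*(\alpha)$ of modulus at most $1/8$ such that $|G_{\alpha,a^*}|\ge2\eta$ on $[1,\kappa]$. Each $a_i^*$ depends only on $\alpha_{i-2},\ldots,\alpha_{i+2}$.*

*Proof.* Where $|G_\alpha|>1/2$, every choice gives modulus at least $3/8$. We therefore work on the set $\{|G_\alpha|\le1/2\}$. There $\zeta=G_\alpha/(1-|G_\alpha|^2)$ is bounded and $O(\sqrt n)$-Lipschitz.

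A window has length $O(n^{-1/2})$, so the $\eta_1$-neighbourhood of its image under $\zeta$ has area $O(\eta_1)$. For a small constant $\eta_1$, this is less than the area of a disc of radius $1/8$. For each even $i$ we can thus choose $a_i^*$ with $|\zeta+a_i^*|\ge\eta_1$ on $I_i$. The choice uses only $\alpha_{i-1},\alpha_i,\alpha_{i+1}$.

For odd $i$, apply the same argument on $\{\chi_i\ge\eta_1\}$ to

$$\frac{\zeta+a_{i-1}^*\chi_{i-1}+a_{i+1}^*\chi_{i+1}}{\chi_i},$$

omitting any index beyond the grid. Its Lipschitz constant is $O(\sqrt n/\eta_1^2)$. We obtain $a_i^*$ with $|\zeta+\sum_la_l^*\chi_l|\ge\eta_1\eta_2$ on that set, for a constant $\eta_2>0$.

At any remaining point the odd weight is below $\eta_1$. There $\sum_la_l^*\chi_l$ is within $\eta_1/4$ of the active even coefficient, so $|\zeta+\sum_la_l^*\chi_l|\ge3\eta_1/4$. Multiplying by $1-|G_\alpha|^2\ge3/4$ finishes the proof. □

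### B.3 Undoing the shift

Choose a positive integer $q=O(L\log d)$ with

$$(J+1)3^{-q}A^5\le e^{-6L}.\tag{8}$$

Write $a_i=a_i^*(\alpha)+t_i$. Define an operator in the $i$th variable by

$$T_if=\frac1{d+1}\sum_{t_i:\,(t_i/\eta)^{d+1}=1}f(a_i^*+t_i)\sum_{m=0}^{\min(q,d)}\left(\frac{-a_i^*}{t_i}\right)^m.$$

It satisfies $|T_if|\le\eta^{-q}\max|f|$, with the maximum over the displayed nodes.

Let $Z_i$ denote evaluation at $a_i=0$. If $f$ is a polynomial of degree at most $d$, then $T_if$ is its degree-$q$ Taylor polynomial about $a_i^*$, evaluated at zero. Cauchy's estimate on the disc of radius $3/8$ about $a_i^*$ gives

$$|(T_i-Z_i)f|\le3^{-q}\sup_{|a_i|\le1/2}|f|.\tag{9}$$

Put $T=\prod_iT_i$ and $B=\eta^{-q}A^5$, so that $\log B=O(L\log d)$. Let

$$F_\lambda(\alpha,a)=\prod_jG_{\alpha,a}(\lambda_j).$$

This is a polynomial of degree at most $d$ in each $a_i$, and $F_\lambda(\alpha,0)=H_\lambda(\alpha)$.

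**Lemma 8 (Local errors have local cost).** *For every spectrum $\lambda$, we have $\|TF_\lambda-H_\lambda\|_W\le2e^{-6L}$. If $\Psi$ depends only on $(\alpha_i,t_i)_{i\in S}$, then*

$$\|T(\Psi F_\lambda)\|_W\le2B^{|S|}\sup|\Psi|.$$

*Proof.* For $i\notin S$, write $T_i=Z_i+(T_i-Z_i)$ and expand the product. Consider the term in which the difference is selected on a set $S'$ of sites.

An eigenvalue outside the windows of $S\cup S'$ contributes the factor $G_\alpha(\lambda_j)$. These factors can be taken outside all the operators, and their product has $W$-norm at most one.

What remains involves only the $\alpha_i$ within distance two of $S\cup S'$, hence at most $5(|S|+|S'|)$ sites. By (9) and $|G_{\alpha,a}|\le1$, its modulus is at most $\eta^{-q|S|}3^{-q|S'|}\sup|\Psi|$. The term therefore has $W$-norm at most

$$B^{|S|}(3^{-q}A^5)^{|S'|}\sup|\Psi|.$$

By (8), summing over $S'$ produces the factor $(1+3^{-q}A^5)^{J+1}\le1+2e^{-6L}\le2$. For the first assertion, take $\Psi=1$ and $S=\emptyset$, and omit the term $S'=\emptyset$, which is $H_\lambda$. □

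### B.4 Polynomial approximation

At every node used by $T$, Lemma 7 gives $|G_{\alpha,a}|\ge\eta$. Thus $\chi_iG_{\alpha,a}^{-2}$ is regular.

For $m\le N/2$, Jackson's theorem approximates a function on $[1,\kappa]$ by a polynomial of degree at most $N$ with error at most $(O(1)/N)^m\|f^{(m)}\|_\infty$ (DeVore & Lorentz, 1993). Use (5), with $m$ the integer part of a small constant multiple of $(N^2/n)^{1/3}$. We obtain polynomials $R_i$ with

$$\|R_i-\chi_iG_{\alpha,a}^{-2}\|_\infty\le\epsilon_0,\qquad\epsilon_0=O\big(e^{-c''(N^2/n)^{1/3}}\big).$$

Choose $R_i$ as a function of its target alone. It then depends only on the variables $(\alpha_l,t_l)$ with $|l-i|\le3$.

Since $(N^2/n)^{1/3}=L\log d/c_1$ and $\log B=O(L\log d)$, we can now fix $c_1$ so small that

$$d(J+1)B^{14}\epsilon_0\le e^{-6L}.\tag{10}$$

Set $R=\sum_iR_i$ and $r_i=G_{\alpha,a}^2R_i-\chi_i$. Then $|r_i|\le\epsilon_0$ and $R=G_{\alpha,a}^{-2}(1+\sum_ir_i)$. By (10), $R$ has no zero in $[1,\kappa]$, and $G_{\alpha,a}(1+\sum_ir_i)^{-1/2}$ is a continuous branch of $R^{-1/2}$. Define

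$$\widetilde H_\lambda=T\Big[F_\lambda\prod_{j=1}^d\Big(1+\sum_ir_i(\lambda_j)\Big)^{-1/2}\Big].$$

For each $\alpha$, this is a finite linear combination of the functions in Lemma 5, with coefficients independent of $\lambda$. Hence $\int\widetilde H_\lambda\,\sigma(d\lambda)=0$.

Fix $\lambda$ and expand the product as a power series in the $r_i(\lambda_j)$. Its coefficients are dominated in modulus by those of $\prod_j(1-\sum_ir_i(\lambda_j))^{-1}$. Each $r_i(\lambda_j)$ involves at most fourteen sites: seven near $i$ and seven near $\lambda_j$. By Lemma 8, a monomial of degree $m$ therefore costs at most $2(B^{14}\epsilon_0)^m$. Summing the nonconstant terms and using (10),

$$\|\widetilde H_\lambda-TF_\lambda\|_W\le2\big[(1-(J+1)B^{14}\epsilon_0)^{-d}-1\big]\le8e^{-6L}.$$

Thus $\|\widetilde H_\lambda-H_\lambda\|_W\le10e^{-6L}$ for every $\lambda$. Since $|\sigma|$ has mass at most two, (6) and (7) give

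$$\mathrm{TV}(K_n\pi,K_n\pi')\le(10+2d)e^{-6L}\le e^{-L},$$

where the last step uses $e^L\ge d\ge2$. □

## C PROOF OF THEOREM 2

We use two standard facts here and in Appendix D. First, the characteristic function of $(x_1,\ldots,x_N)$ at $(v_1,\ldots,v_N)$ is

$$\mathbb E\,e^{-\operatorname{tr}(BC)},\qquad B=\tfrac12\sum_{i\le N}v_iv_i^{\rm T},\qquad\operatorname{rank}B\le N.\tag{11}$$

Second, for $n\ge d$, the singular values of a $d\times n$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

### C.1 The priors

Put $\ell=(1+\kappa)/2$. Let $Q$ be Haar on $O(N+1)$, conditioned on $\det Q=\pm1$, and let $U$ be an independent Haar matrix in $O(d)$. Define $\pi_\pm$ as the law of

$$U\begin{pmatrix}H&0\\0&I_{d-N-1}\end{pmatrix}U^{\rm T},\qquad H=\frac{\ell+\kappa}2I+\frac{\kappa-\ell}4(Q+Q^{\rm T}).$$

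These priors are RI and supported on $\mathcal K$.

Fix $U$ and a matrix $B$ as in (11). The upper $(N+1)\times(N+1)$ block $B_0$ of $U^{\rm T}BU$ is singular. Let $P$ be the reflection along one of its null vectors, so that $PB_0=B_0$. The map $Q\mapsto QP$ exchanges the two conditioned Haar laws and preserves $\operatorname{tr}(B_0Q)$. By (11), $K_N\pi_+=K_N\pi_-$. This is the classical fact that $N$ columns of a Haar matrix in $O(N+1)$ carry no information about its determinant.

The eigenvalues $\lambda_1,\ldots,\lambda_{N+1}$ of $H$ lie in $[\ell,\kappa]$, and those in the interior occur in pairs. The multiplicity of $\ell$ is odd exactly when $\det Q=-1$, so the priors are mutually singular. Moreover, for any $y\in(\ell,\kappa)$, the parity of $\#\{j:\lambda_j>y\}$ determines $\det Q$.

### C.2 The test

We may assume that $n/d$ exceeds a large constant, since otherwise (3) is trivial for large $c_2$. Draw $x$ uniformly from $[(\ell+\kappa)/2,\kappa]$. The test uses the parity of the number of eigenvalues of the $n$-sample empirical covariance that exceed $x$.

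Work in a population eigenbasis, and let $\Lambda_0=\operatorname{diag}(\lambda_1,\ldots,\lambda_{N+1})$. The sample matrix has row blocks $\Lambda_0^{1/2}Z_0$ and $Z_1$, with $Z_0,Z_1$ independent and standard Gaussian. Put $S=Z_1^{\rm T}Z_1/n$. Except with probability $O(n^{-1/2})$, we have $\|S\|\le\ell$. Condition on such a $Z_1$ and on $\Lambda_0$.

After subtracting $xI$ from the empirical covariance, its lower block is negative definite. The Schur complement is congruent to

$$Z_0MZ_0^{\rm T}/n-x\Lambda_0^{-1},\qquad M=x(xI-S)^{-1},\qquad\|M\|=O(1).$$

The test statistic is the number of positive eigenvalues of this matrix.

Let $\tau=\operatorname{tr}M/n$. Then $1\le\tau\le1+O(d/n)$, and $\tau$ is nonincreasing in $x$. Hence $y=x/\tau$ lies in $(\ell,\kappa)$ almost surely. It has bounded density because $dy/dx\ge1/\tau$. Write the displayed matrix as $D+E$, where

$$D=\tau\operatorname{diag}(1-y/\lambda_j),\qquad E=Z_0MZ_0^{\rm T}/n-\tau I.$$

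Given $x$, every entry of $E$ has second moment at most $2\|M\|^2/n$. Therefore

$$\mathbb E\big[\big\||D|^{-1/2}E|D|^{-1/2}\big\|_F\,\big|\,x\big]\lesssim\frac1{\sqrt n}\sum_j\frac1{|\lambda_j-y|}.$$

When this norm is below one, $D+E$ and $D$ have the same inertia, and the test recovers $\det Q$. By Markov's inequality, the probability of failure is at most a constant times

$$\sum_{j=1}^{N+1}\mathbb E\min\Big\{1,\frac1{\sqrt n\,|\lambda_j-y|}\Big\}\lesssim\frac{N\log n}{\sqrt n}.$$

This holds under both priors and proves (3). □

## D PROOF OF THEOREM 3

Assume $\delta\le1/2$. If $d>2N$, we work in dimension $2N$ and append an identity block. We may therefore assume $d\le2N$ and $k:=d-N\ge\delta d$.

Let $\mathbb B$ be the operator-norm unit ball of symmetric matrices. Volumes and Fourier transforms use the trace inner product. Put $v=\operatorname{vol}(d\mathbb B)$. Constants in $O(d^2)$ are absolute. Since $\mathbb B$ lies in the Frobenius ball of radius $\sqrt d$,

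$$v\operatorname{vol}(\mathbb B)\le(2\pi ed^2/p)^p=e^{O(d^2)}.\tag{12}$$

For a real symmetric $B$ with eigenvalues $b_i$, let $u_1\le\cdots\le u_d$ be the ordered values of $|b_i|/d$. For $F\ge0$, Weyl's integration formula gives

$$\int F(u)\,dB\le e^{O(d^2)}v\int_{\mathbb R_+^d}F(u)\prod_iu_i^{i-1}\,du.\tag{13}$$

Indeed, the Vandermonde factor of the $b_i/d$ is at most $\prod_i(2u_i)^{i-1}$. Its integral over $[-1,1]^d$ is at least $e^{-O(d^2)}$, as one sees by restricting the $i$th variable to $[(i-\frac12)/d,i/d]$. We also use

$$\int_0^\infty u^{i-1}(1+\rho u)^{-2d}\,du\le\rho^{-i}\qquad(1\le i\le d,\ \rho>0).\tag{14}$$

### D.1 A bump and a low-rank filter

Let $g(b)=\big(\sin(b/d)/(b/d)\big)^{2d}$. It satisfies $|g(b)|\le e^{2|\operatorname{Im}b|}$. On the real line, $0\le g(b)\le\min\{1,4^d(1+|b|/d)^{-2d}\}$. Define the entire functions

$$\widehat\psi(B)=\det g(B),\qquad\widehat\xi(B)=\sum_{j\ge k}[t^j]\det\big(I-g(B)+t\,g(B)\big),$$

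where $[t^j]$ extracts a coefficient.

For complex symmetric $B$, Schur triangularization gives $\sum_i|\operatorname{Im}b_i|\le\|\operatorname{Im}B\|_*$, the trace norm. Both functions are thus bounded by $3^de^{2\|\operatorname{Im}B\|_*}$. The trace norm is the support function of $\mathbb B$. By the Paley–Wiener–Schwartz theorem (Hörmander, 1983, Theorem 7.3.1), they are Fourier transforms of distributions $\psi,\xi$ supported in $2\mathbb B$. These distributions are real, because the transforms are real and even on real matrices.

For real $B$, the value $\widehat\xi(B)$ is the probability of at least $k$ successes in independent trials with success probabilities $g(b_i)$. Hence $0\le\widehat\xi\le1$ and

$$\widehat\xi(B)=1\ \text{ if }\operatorname{rank}B\le N,\qquad\widehat\xi(B)\le e^{O(d^2)}\prod_{i\le k}(1+u_i)^{-2d}.\tag{15}$$

Let $w(B)=\det(I+|B|/d)^d$. Then $|\widehat\psi|\le e^{O(d^2)}w^{-2}$, and (13)–(14) give $\int w^{-2}\le e^{O(d^2)}v$. So $\varphi=\psi^2/\|\psi\|_2^2$ is a probability density on $2\mathbb B$, with $\widehat\varphi=(\widehat\psi*\widehat\psi)/\|\widehat\psi\|_2^2$.

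The determinant inequality of Seiler & Simon (1975) gives $w(B+B')\le w(B)w(B')$. With Cauchy–Schwarz, this yields $w^{-2}*w^{-2}\le w^{-1}\int w^{-2}$. Integration over $d\mathbb B$ gives $\|\widehat\psi\|_2^2\ge e^{-O(d^2)}v$. Therefore $|\widehat\varphi|\le e^{O(d^2)}w^{-1}$.

For $0<\rho\le1/8$, put $\varphi_\rho(A)=\rho^{-p}\varphi(A/\rho)$. Apply Plancherel's theorem and (13)–(14), using (15) for the indices $i\le k$ and the decay of $\widehat\varphi(\rho B)$ for $i>k$. This gives

$$\|\xi*\varphi_\rho\|_2^2\le e^{O(d^2)}v\,\rho^{-p+k(k+1)/2}.\tag{16}$$

### D.2 The priors

Choose a maximal $8\rho$-separated set $A_1,\ldots,A_m$ in $\mathbb B$. Comparing volumes gives $m\ge(8\rho)^{-p}$. For independent uniform signs $s_i$, put

$$f_0=\frac1m\sum_is_i\,\varphi_\rho(\cdot-A_i).$$

Then $\|f_0\|_1=1$ and $\mathbb E\|\xi*f_0\|_2^2=\|\xi*\varphi_\rho\|_2^2/m$. The convolution is supported in $4\mathbb B$. By Cauchy–Schwarz, (12) and (16), some choice of signs satisfies

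$$\|\xi*f_0\|_1^2\le e^{O(d^2)}\rho^{\delta^2d^2/2}.$$

Fix $\rho=\rho(\delta)$ small enough that $\|\xi*f_0\|_1\le\beta:=e^{-3d}$.

Let $f=f_0-\xi*f_0$. By (15), $\widehat f$ vanishes at every real matrix of rank at most $N$. In particular $\int f=0$, so its positive and negative parts have equal mass, at least $1/3$. Normalize these parts and push them forward by

$$A\mapsto\frac{\kappa+1}2I+\frac{\kappa-1}8A.$$

This gives two priors on $\mathcal K$. Since $\widehat f$ is entire, it also vanishes at complex multiples of low-rank matrices. By (11), the two priors have the same $N$-sample law.

Let $S_\pm$ be the image of the union of the balls $A_i+2\rho\mathbb B$ with $s_i=\pm1$. These two sets are at distance at least $\rho(\kappa-1)/2$. Outside the balls of its own sign, each part of $f$ is bounded by $|\xi*f_0|$. Each prior therefore gives its own set mass at least $1-3\beta$.

For $n\ge c_3N\ge c_3d/2$ with $c_3$ large, the Gaussian singular-value bound shows that the empirical covariance is at distance less than $\rho(\kappa-1)/4$ from $C$, except with probability $\beta$. Choosing the nearer of $S_+$ and $S_-$ then errs with probability at most $4\beta$ under each prior. Hence $\Delta_n\ge1-8\beta\ge1-e^{-N}$. □

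## E PROOF OF COROLLARY 4

Let $f_\star,f$ be the densities of $N+1$ samples under $\pi_\star,\pi$. Their marginals on the first $N$ samples agree, and $\mathbb E[x_{N+1}x_{N+1}^{\rm T}\mid x_1,\ldots,x_N]$ is the posterior mean. By Cauchy–Schwarz and Theorem 1,

$$\mathcal M(\pi)\le\int|x_{N+1}|^2\,|f_\star-f|\le\sqrt{2\varepsilon_{N+1}}\left(\int|x_{N+1}|^4(f_\star+f)\right)^{1/2}\lesssim d\sqrt{\varepsilon_{N+1}}.$$

Now let $f_\star,f$ be the densities of $n$ samples. The eigenvalue bounds give

$$|\log(f_\star/f)|\le W:=\frac{nd}2\log\kappa+\frac12\sum_{i\le n}|x_i|^2.$$

Since $f\log(f_\star/f)\le f_\star-f$,

$$\mathcal S_n(\pi)\le\int(f_\star-f)_+(W+1)\le\sqrt{\varepsilon_n}\,\|W+1\|_{L^2(f_\star)}\lesssim nd\sqrt{\varepsilon_n}.$$

Ideal EM preserves rotational invariance and support in $\mathcal K$. When $\mathrm{KL}(\pi_\star\|\pi_0)<\infty$, it satisfies $K_N\pi_k\to K_N\pi_\star$ in total variation (Anonymous, 2027, Theorems 2(i) and 11). Every weak limit point is thus an RI prior on $\mathcal K$ with the true observation law. The set of priors on $\mathcal K$ is weakly compact, and $\mathcal M$ and $\mathcal S_n$ are continuous on it by dominated convergence. The bounds on the limit superior follow. □
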